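# Hops Versus Budget in Steiner Trees with Revenues: An Iterated-Logarithm Staircase Ending at h² for Every Fixed Hop Limit h

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Steiner tree problem with revenues, budget and hop constraints on undirected graphs with nonnegative costs, for a fixed hop limit $h\ge2$. An algorithm is compared with the best tree that respects both limits, but may itself use $h'\ge h$ hops and a multiple of the budget. We show that $h^2$ hops suffice to collect the optimal revenue with $O(h\log h)$ times the budget, whereas with $h^2-1$ hops this is NP-hard for every constant multiple. For every $h'$ from $h$ to $h^2-1$ we determine the best multiple on $n$-vertex graphs, including its leading constant. Its order of magnitude descends through $\ln n,\ \ln\ln n,\ \ln\ln\ln n,\dots$, with steps at exactly $3h-2,\ 5h-6,\ 7h-12,\dots,h^2$ hops. If a small fixed fraction $\delta$ of the revenue may be lost, the same law holds with $1/\delta$ in place of $n$. The algorithms are randomized and run in expected polynomial time for fixed $h$.

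**Keywords:** Steiner tree problem; budget; hop constraints; prize collecting; bicriteria approximation; hardness of approximation

## 1. INTRODUCTION

The designer of an access network must balance the revenue it collects, its cost, and the number of links that separate a customer from the source. Let $G=(V,E)$ be an undirected graph with $V=\{1,\dots,n\}$, root $1$, rational edge costs $c_e\ge0$ and rational vertex revenues $r_i\ge0$. Solutions are trees containing the root, and the *depth* of a tree is the largest number of edges on one of its root paths. Given a budget $b$ and a hop limit $h$, the *Steiner Tree Problem with Revenues, Budget and Hop Constraints* (STPRBH) asks for a tree of cost at most $b$ and depth at most $h$ with maximum revenue. We denote this maximum by OPT.

Costa, Cordeau and Laporte [3] introduced the STPRBH. Their experiments identify the hop constraints as a major source of difficulty, and show that budget and hop limit interact strongly. Since a hop limit expresses a target for delay or reliability, it is often negotiable. We therefore ask what each additional hop is worth to an efficient algorithm. If depth $h'\ge h$ is tolerated, by what factor must the budget be multiplied in order to collect OPT?

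Without hop constraints, constant guarantees for budgeted trees go back to Johnson et al. [13]. With hop constraints, most guarantees concern the problem of spanning given terminals at least cost [23]. For a fixed limit that must be respected, Kortsarz and Peleg [16] obtain a logarithmic ratio, and set cover shows that this order is optimal [4, 5]. Kantor and Peleg [14] obtain a constant ratio for fixed depth when the costs form a metric. When the limit may be exceeded, Marathe et al. [18] lose a logarithmic factor in both cost and depth, and Gholami and Hajiaghayi [8] achieve such bounds relative to a linear program. Kapoor and Sarwat [15] obtain a constant cost ratio by multiplying the depth by a small power of $n$. For a limit that is part of the input, Hershkowitz and Huang [12] prove polylogarithmic hardness when the limit is exceeded by a factor below two. Hajiaghayi and Yun [10] rule out, unless FPT = W[1], good approximations on layered digraphs in time whose exponent is independent of the depth. To our knowledge, the trade-off between $h'$ and cost for fixed $h$ has not been determined.

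To describe it, fix $h\ge2$ and let

$$H_j=h+2\sum_{i=1}^{j}(h-i),\qquad j=0,\dots,h-1.$$

Thus $H_0=h$, $H_1=3h-2$ and $H_{h-1}=h^2$. Let $\alpha_1=1$ and $\alpha_{i+1}=1-e^{-\alpha_i}$. For an integer $h'$ with $h\le h'<h^2$, define $j$, $L$ and $\Lambda$ by

$$H_{j-1}\le h'<H_j,\qquad L=\left\lceil\frac{H_j-h'}{2j}\right\rceil,\qquad \Lambda(x)=\frac{\ln^{(j)}x}{\alpha_L},$$

where $\ln^{(j)}$ is the logarithm iterated $j$ times. These definitions give $1\le L\le h-j$ and

$$h+2\sum_{i=L+1}^{L+j}(h-i)\ \le\ h'\ <\ h+2\sum_{i=L}^{L+j-1}(h-i).\tag{1}$$

Below, *efficiently* means by a randomized algorithm that is always correct and whose expected running time is polynomial when $h,\varepsilon,\delta$ are fixed.

**Theorem 1.** *Fix $h\ge2$, $h\le h'<h^2$ and $\varepsilon\in(0,1)$.*

*(a) A tree of depth at most $h^2$, revenue at least* OPT *and cost $O(h\log h)\,b$ can be found efficiently.*

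*(b) For all sufficiently large $n$, a tree of depth at most $h'$, revenue at least* OPT *and cost at most $(1+\varepsilon)\Lambda(n)\,b$ can be found efficiently.*

*(c) The task in (b) is NP-hard if $1+\varepsilon$ is replaced by $1-\varepsilon$.*

**Theorem 2.** *Fix $h,h',\varepsilon$ as above, and then a sufficiently small $\delta>0$.*

*(a) A tree of depth at most $h'$, revenue at least $(1-\delta)$*OPT *and cost at most $(1+\varepsilon)\Lambda(1/\delta)\,b$ can be found efficiently.*

*(b) This task is NP-hard if $1+\varepsilon$ is replaced by $1-\varepsilon$.*

By Theorem 2, as the budget multiple grows, the unavoidable revenue loss decreases like the reciprocal of a tower of $j$ exponentials. Table 1 illustrates Theorem 1 for $h=5$, one of the limits used in [3]. The endpoint $h'=h$, whose order of magnitude is classical, is included only because the proofs cover it. Our subject is the range $h'>h$.

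TABLE 1. Asymptotic budget multiple needed to match the best tree of depth 5.

| $h'$ | Multiple | $h'$ | Multiple |
|---|---|---|---|
| 5–6 | $2.673\ln n$ | 15–18 | $\ln^{(2)}n$ |
| 7–8 | $2.134\ln n$ | 19–22 | $\ln^{(3)}n$ |
| 9–10 | $1.582\ln n$ | 23–24 | $\ln^{(4)}n$ |
| 11–12 | $\ln n$ | $\ge25$ | bounded |
| 13–14 | $1.582\ln^{(2)}n$ | | |

The same result holds for the classical minimum cost problem.

**Corollary 3.** *Fix $h\ge2$, and compare a Steiner tree of depth $h'\ge h$ for given terminals with the cheapest one of depth $h$. If $h'\ge h^2$, cost ratio $O(h\log h)$ can be achieved efficiently. Otherwise, for fixed $\varepsilon\in(0,1)$ and large $n$, ratio $(1+\varepsilon)\Lambda(n)$ can be achieved efficiently and ratio $(1-\varepsilon)\Lambda(n)$ is NP-hard.*

Both sides rest on one mechanism. Once a terminal below a depth-$i$ node of a fractional solution has been connected, the other terminals below that node can be reached from it with $2(h-i)$ additional hops. Each such detour replaces the required budget multiple by its logarithm, and nothing cheaper in hops does so.

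Iterated logarithms arising from repeated covering are known from the asymmetric $k$-center problem [1, 20], and layered covering constructions give doubly logarithmic hardness for related design problems [2]. For $h=2$, our detour is the familiar one from facility location rounding [22]. Other borrowed tools are credited where they are used.

Section 2 presents a formulation and a sampling scheme. Section 3 describes the algorithms, Section 4 proves the matching lower bounds, and Section 5 concludes.

## 2. FORMULATION AND SAMPLING

### 2.1. Path-Indexed Formulation

We assume $b>0$, since the case $b=0$ is solved by breadth-first search. The Garcia-Gouveia model of [3] indexes an arc by its position. We index it by its entire root path, in the spirit of relaxations for directed Steiner trees [6, 21].

Let $\mathcal P$ be the set of simple paths from the root with at most $h$ edges and cost at most $b$. It includes the trivial path $o$. Write $Q\succeq P$ if $P$ is a prefix of $Q$, possibly $Q$ itself. This order makes $\mathcal P$ a tree rooted at $o$, the *path tree*. Let $c_P$ be the cost of the last edge of $P$, and let $\mathcal P_i$ be the set of paths ending at $i$.

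**Path formulation (PF)**

$$\text{Maximize}\quad r_1+\sum_{i\ne1}r_iy_i$$

subject to

$$y_i=\sum_{Q\in\mathcal P_i}z_Q,\qquad i\ne1,\tag{2}$$

$$\sum_{Q\in\mathcal P_i,\ Q\succeq P}z_Q\le z_P,\qquad P\in\mathcal P,\ i\ne1,\tag{3}$$

$$\sum_{P\ne o}c_Pz_P\le b,\qquad z_o=1,\qquad z\ge0.\tag{4}$$

The indicator vector of the root paths of a feasible tree satisfies these constraints. Hence the optimal value $Z$ of PF is at least OPT. The formulation has size $n^{O(h)}$. Constraints (3) imply that $y_i\le1$ and that $z$ does not increase from a path to its extensions. All our revenue guarantees hold relative to $Z$.

### 2.2. Plans

The algorithms grow a connected subgraph $N$ of $G$, initially the root alone. The *distance* of a vertex is its hop distance from the root in $N$. The work still to be done is represented as follows.

A *plan* $\Gamma$ for a set $X$ of terminals is a rooted tree with root $o$. We call its elements *nodes*, to distinguish them from the vertices of $G$. It carries the following data.

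- Each node $u\ne o$ has a walk in $G$, of cost $c_u$. If $u$ has depth one, this walk starts at a vertex of $N$. Otherwise it is a single edge that starts where the walk of the parent ends.
- Each $s\in X$ has a probability distribution $p_s$ on the nonroot nodes whose walks end at $s$. The nodes in its support are the *targets* of $s$.

Let $f_u(s)$ be the mass of $p_s$ in the subtree of $u$, which includes $u$. Put $z_u=\max_sf_u(s)$ and discard nodes with $z_u=0$. Define

$$\operatorname{val}(\Gamma)=\sum_{u\ne o}c_uz_u,\qquad W_u=\sum_{w\text{ in the subtree of }u}c_wz_w.$$

The *route* to $u$ is the concatenation of the walks on the tree path from $o$ to $u$. The plan has *type* $(D,k)$ if its depth is at most $k$ and, for every route, the distance of its first vertex plus its number of edges is at most $D$. We always have $k\le h$, so

$$\sum_{u\ne o}W_u\le h\operatorname{val}(\Gamma).\tag{5}$$

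Enlarging $N$ preserves the type. To *buy* a subtree containing $o$ is to add its walks to $N$. If the subtree contains a target of $s$, then $s$ is *served*, and its distance becomes at most $D$.

### 2.3. Sampling

We use the rounding of Garg et al. [7]. To *explore* a node $v$, select each child $u$ independently with probability $z_u/z_v$, and explore every selected child. The exploration *succeeds* for $s$ if $v$ or a selected node is a target of $s$.

Suppose that exploring each child $u$ succeeds with probability at least $a g_u/z_u$, where $g_u\ge0$ and $g=\sum_ug_u\le z_v$. By independence and concavity, exploring $v$ succeeds with probability at least

$$1-e^{-ag/z_v}\ \ge\ (1-e^{-a})\,g/z_v.\tag{6}$$

An exploration that starts at a target always succeeds. By induction, if the subtree of $v$ has height at most $i$, the success probability is at least $\alpha_{i+1}f_v(s)/z_v$. Since $1-e^{-x}\ge x/(1+x)$, we have $\alpha_i\ge1/i$. Therefore

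$$\Pr[\text{exploring }v\text{ succeeds for }s]\ \ge\ \frac{f_v(s)}{(h+1)z_v}.\tag{7}$$

This argument uses only that $z$ is nonincreasing down the tree and that $f_v(s)\le z_v$. It thus applies also to the path tree with the values $z_P$ of PF, where vertex $i$ has mass $z_Q$ on each $Q\in\mathcal P_i$.

A *round* has three parameters: an integer $\ell\ge0$, a number $\theta\in(0,1/4]$, and a set of *closed* nodes at depth $\ell+1$. The other nodes at that depth are *open*. Put

$$M=\lceil(h+1)\ln(1/\theta)\rceil,\qquad q=\exp\!\big(-(1-\theta)^2\alpha_{\max\{\ell,1\}}\big).$$

The round explores $o$ down to depth $\ell$. It then explores each selected node of depth $\ell$ (the root if $\ell=0$) $M$ times independently, never selecting a closed node. All selected nodes are bought.

**Proposition 1.** *The expected cost of a round is at most*

$$\sum_{1\le\operatorname{depth}(u)\le\ell}c_uz_u+M\sum_{u\text{ open}}W_u.$$

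*A terminal with mass at most $\theta$ in the subtrees of closed nodes is served with probability at least $1-q$.*

**Proof.** A node $u$ of depth at most $\ell$ is selected with probability $z_u$. A node $u$ in the subtree of an open node is selected $Mz_u$ times in expectation. This gives the cost bound.

Let $g_v$ be the mass of the terminal that lies in the subtree of $v$ but in no subtree of a closed node. By the argument for (7), the $M$ explorations of a node $v$ at depth $\ell$ succeed with probability at least

$$1-\theta^{g_v/z_v}\ge(1-\theta)g_v/z_v.$$

If $\ell=0$, the failure probability is thus at most $\theta^{1-\theta}\le q$.

Let $\ell\ge1$. Apply (6) upwards, using $1-e^{-(1-\theta)x}\ge(1-\theta)(1-e^{-x})$. A selected node $v$ of depth $\ell+1-i$ then succeeds with probability at least $(1-\theta)\alpha_ig_v/z_v$, for $1\le i\le\ell$. At the root, the first bound in (6) gives a failure probability of at most $\exp(-(1-\theta)\alpha_\ell g_o)\le q$. ■

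## 3. ALGORITHMS

In this section, implied constants may depend on $h$ and $\theta$, except in the expressions $O(h)$ and $O(h\log h)$. We write $\lambda_0=1/\delta$ and $\lambda_i=\ln\lambda_{i-1}$, and take $\delta$ small enough that $\lambda_h\ge1$.

### 3.1. Anchoring Procedure

Algorithm 1 serves most terminals and prepares inexpensive plans for the others. Its parameters are $\ell$, $\theta$ and two round counts $1\le\tau\le t$. We allow $t=\infty$ when $\ell=0$. For a node $e$ in the subtree of $v$, let $d(v,e)$ be the sum of $c_w$ over the nodes $w\ne v$ on the tree path from $v$ to $e$.

**Algorithm 1. Anchoring procedure.**

Initially all terminals are *active* and no node is *anchored*. For $i=1,\dots,t$, as long as an active terminal remains:

1. Call a nonroot node *pending* if it is not anchored and its subtree contains a target of an active terminal. Each pending node $v$ chooses such a target $e$ minimizing $d(v,e)$, and chooses itself if it is such a target. The terminal of $e$ is the *witness* of $v$.
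2. Run a round. If $i\le\tau$, no node is closed. If $i>\tau$, the closed nodes are those of depth $\ell+1$ that are not pending.
3. Anchor every pending node whose witness was served, and record its chosen target. Served terminals cease to be active.
4. If $i\ge\tau$, *defer* every active terminal having mass greater than $\theta$ in the subtrees of anchored nodes of depth $\ell+1$. Deferred terminals cease to be active.

Terminals that are still active after round $t$ are *left over*.

**Proposition 2.** *Let $\Gamma$ have type $(D,k)$ and value $v_0$.*

*(i) The expected cost of Algorithm 1 is at most $M(\tau+1/(1-q))v_0$, plus $tv_0$ if $\ell\ge1$.*

*(ii) The deferred terminals have a plan of type $(D+2(k-\ell-1),\,k-\ell-1)$ and expected value at most $(2h/\theta)q^\tau v_0$. No terminal is deferred if $k\le\ell+1$.*

*(iii) Each terminal is left over with probability at most $q^t$. The leftover terminals can be divided between two plans, of types $(D,k)$ and $(D+2(k-1),k-1)$, each of expected value at most $4hq^tv_0$.*

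**Proof.** By Step 4, an active terminal never has mass greater than $\theta$ in the subtrees of closed nodes. Conditionally on the past, it is therefore served in each round with probability at least $1-q$. This proves the first assertion of (iii).

Say that a node *survives* round $i$ if it is pending in that round and is not anchored in it. A node that ceases to be pending never becomes pending again, and witnesses are chosen before the round is run. Hence

$$\Pr[u\text{ survives round }i]\le q^i.\tag{8}$$

In round $i>\tau$, a node of depth $\ell+1$ is thus open with probability at most $q^{i-1}$. The values $W_u$ at that depth sum to at most $v_0$, so Proposition 1 gives (i).

*Rerouting.* Let $s$ be deferred or left over, and consider the situation after the last round $i(s)$ in which it was active. No target $e$ of $s$ is anchored, because the witness of $e$ has always been $s$, which has not been served. Suppose that $e$ has an anchored ancestor. Let $v$ be the deepest one, and let $u$ be its child on the path to $e$. Then $u$ has survived round $i(s)$.

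For each node $u$ arising in this way, attach one copy of its subtree to a new root. Replace the walk of $u$ by a walk that starts at the terminal of the target recorded by $v$, follows the tree path from that target up to $v$, and ends with the edge of $u$. This is a walk because $G$ is undirected. It starts at a served terminal and costs $a_v+c_u$, where $a_v$ is the value of $d$ from $v$ to its recorded target.

Every node strictly below $v$ represents a single edge. If $v$ has depth at least $m$, the ascent and any subsequent descent therefore have at most $k-m$ edges each. The copy thus meets the requirements of type $(D+2(k-m),k-m)$.

Suppose that every terminal of the new plan retains targets of total mass at least $\mu$, each with an anchored ancestor. Move the mass of each retained target to its copy below the corresponding node $u$, and normalize. Writing $z'$ for the new values, every copy of a node $w$ satisfies $z'_w\le z_w/\mu$.

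Let $s$ attain $z'_u$ at the top of the copy of the subtree of $u$. This terminal was active when $v$ chose its recorded target. Hence $a_v\le d(v,e)$ for every target $e$ of $s$ in the subtree of $u$. Summing over these targets gives

$$z'_ua_v\le\frac1\mu\sum_ep_s(e)\,d(v,e)=\frac1\mu\sum_{w\text{ in the subtree of }u}c_wf_w(s)\le\frac{W_u}{\mu}.$$

The copy therefore contributes at most $2W_u/\mu$ to the new value. If all terminals concerned satisfy $i(s)\ge i$, then (5) and (8) bound the expected new value by $(2h/\mu)q^iv_0$.

*The three plans.* A deferred terminal retains its targets in the subtrees of anchored nodes of depth $\ell+1$. We may take $m=\ell+1$, $\mu=\theta$ and $i=\tau$. These targets are not themselves anchored, so they have depth at least $\ell+2$. This proves (ii).

If a leftover terminal has at least half of its mass on targets with an anchored ancestor, it retains those targets, with $m=1$, $\mu=1/2$ and $i=t$. Every other leftover terminal retains, in the original tree, its targets with no anchored ancestor. The resulting plan has type $(D,k)$, uses only nodes that survived round $t$, and satisfies $z'\le2z$. Its expected value is at most $2q^tv_0$. ■

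Each new plan is computable in polynomial time and has at most $h$ times as many nodes as $\Gamma$. When $t=\infty$, the expected number of rounds is $O(\log n)$.

### 3.2. Repeated Anchoring

We first obtain the correct orders of magnitude.

**Proposition 3.** *Let $\Gamma$ have type $(D,k)$ and value $v_0$.*

*(i) All terminals can be brought within distance $D+k(k-1)$ at expected cost $O(h\log h)\,v_0$.*

*(ii) Let $1\le i\le k$. At expected cost $O(\lambda_i)v_0$, each terminal can be brought within distance $D+2\sum_{m=1}^{i-1}(k-m)$ with probability at least $1-\delta$.*

**Proof.** Use $\ell=0$, $\theta=1/4$ and $t=\infty$. Then $M=O(h)$, $q<e^{-1/2}$, and no terminal is left over. The deferred plan has type $(D+2(k-1),k-1)$ and expected value at most $8hq^\tau v_0$.

For (i), take $\tau=\lceil2\ln(16h)\rceil$. One application costs $O(h\log h)v_0$ in expectation and at least halves the expected value. Repeat on the deferred plan. No terminal is deferred once the depth is one. The costs form a geometric series, and the distances are at most $D+2\sum_{m=1}^{k-1}(k-m)=D+k(k-1)$.

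For (ii) with $i=1$, simply run $\lceil2\lambda_1\rceil$ rounds without closed nodes. For $i>1$, run Algorithm 1 with $\tau=\lceil2\lambda_i\rceil$. This costs $O(\lambda_i)v_0$ in expectation and leaves a plan of expected value $O(v_0/\lambda_{i-1})$. By induction, applying (ii) to that plan with $i-1$ adds expected cost $O(v_0)$ and gives the stated distance. ■

The leading constant is obtained by choosing the first application differently.

**Proposition 4.** *Let $h\le h'<h^2$ and $\theta\in(0,1/4]$, and let $\Gamma$ have type $(h,h)$ and value $v_0$. Each terminal can be brought within distance $h'$ with probability at least $1-2\delta$, at expected cost at most*

$$\left(\frac{\lambda_j}{(1-\theta)^2\alpha_L}+O\big(\sqrt{\lambda_j}\big)\right)v_0.$$

**Proof.** Run Algorithm 1 with

$$\ell=L,\qquad\tau=\big\lceil\sqrt{\lambda_j}\,\big\rceil,\qquad t=\left\lceil\frac{\lambda_j}{(1-\theta)^2\alpha_L}\right\rceil.$$

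Its expected cost has the stated form, and $q^t\le1/\lambda_{j-1}$. We handle the remaining terminals at expected cost $O(v_0)$.

The deferred plan has type $(h+2k,k)$, where $k=h-L-1\ge j-1$. If $k\ge j$, apply Proposition 3(ii) with $i=j$. If $k=j-1\ge1$, apply Proposition 3(i). If $k=0$, there are no deferred terminals. In the first two cases the distance bound is the left side of (1). The expected cost is $O(q^\tau\lambda_j)v_0=O(v_0)$.

If $j=1$, abandon the leftover terminals. Each terminal is abandoned with probability at most $q^t\le\delta$. If $j\ge2$, apply Proposition 3(ii) with $i=j-1$ to both leftover plans. The distance bounds are $H_{j-2}$ and $H_{j-1}$, both at most $h'$. The expected cost is $O(q^t\lambda_{j-1})v_0=O(v_0)$. ■

### 3.3. Fractionally Selected Vertices

Solve PF. Call a nonroot vertex *high* if $y_i\ge1-\theta$, and *low* otherwise. Setting $p_i(Q)=z_Q/y_i$ for $Q\in\mathcal P_i$ gives a plan for the high vertices. It has type $(h,h)$ and, by (3) and (4), value at most $b/(1-\theta)$. The low vertices require no additional hops.

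**Proposition 5.** *Let $R=\sum_{i\text{ low}}r_iy_i$ and $K=\lceil2(h+1)\ln(2/\theta)\rceil$. In polynomial time one can find a tree of depth at most $h$ and cost at most $(4K/\theta+1)b$ that collects revenue at least $R$ from low vertices.*

**Proof.** Assume $R>0$. Explore the root of the path tree $K$ times, using the values of PF. By (7), a low vertex $i$ is reached with probability at least

$$1-e^{-Ky_i/(h+1)}\ge(1+\theta/2)y_i.$$

This inequality holds at $y_i=0$ and at $y_i=1-\theta$, and hence in between by concavity.

Let $C$ be the total cost of the explorations and $\rho$ the revenue of the distinct low vertices reached. Since $\mathbb E[C]\le Kb$,

$$\mathbb E\Big[\rho-\frac{\theta R}{2Kb}\,C\Big]\ge R.$$

There is one independent coin for each node and exploration. When some coins are fixed, the expectation can be computed by recursion on the tree. The method of conditional expectations therefore gives an outcome with $\rho\ge R$ and $C/\rho\le2Kb/(\theta R)$.

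Traverse the union of the selected subtrees by a closed walk of cost at most $2C$. Mark one occurrence of each reached low vertex of positive revenue. Represent these vertices, in order, by intervals of lengths $r_i$ that partition a circle of circumference $\rho$. Assign to each boundary point the portion of the walk between the two corresponding marks.

A uniformly placed open arc of length $R$ contains each boundary point with probability $R/\rho$. Some placement, which can be found by enumeration, thus contains boundary points of total cost at most $2CR/\rho\le4Kb/\theta$. The vertices whose intervals meet this arc have revenue at least $R$, and the corresponding portions of the walk connect their marks.

Join one of these marks to $o$ by its path in the path tree. This costs at most $b$, by the definition of $\mathcal P$. We obtain a subtree of the path tree containing $o$. A breadth-first tree of its image in $G$ has the required properties. ■

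### 3.4. Proofs of the Upper Bounds

Apply Proposition 5 to the low vertices, and Proposition 3 or 4 to the plan of the high vertices. Return a breadth-first tree of the union, truncated at the permitted depth. Its revenue is at least $Z-\Delta$, where $\Delta$ is the sum of $r_iy_i$ over the high vertices that it misses.

For Theorem 1(a), use $\theta=1/4$ and Proposition 3(i). Then $\Delta=0$, the depth is at most $h+h(h-1)=h^2$, and the expected cost is $O(h\log h)b$. Repeat until the cost is at most twice this bound.

For Theorem 2(a), choose $\theta$ with $(1-\theta)^{-3}\le1+\varepsilon/4$, and use Proposition 4 with $\varepsilon\delta/16$ in place of $\delta$. For small $\delta$, the total expected cost is at most $(1+\varepsilon/2)\Lambda(1/\delta)b$. By Markov's inequality, the required cost bound holds with probability at least $\varepsilon/4$. Moreover $\mathbb E[\Delta]\le\varepsilon\delta Z/8$, so $\Delta>\delta Z$ has probability at most $\varepsilon/8$. Both requirements can be checked, and they hold together with probability at least $\varepsilon/8$. Repeat until they do.

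For Theorem 1(b), use $\varepsilon/(16n)$ in place of $\delta$. The probability of missing any high vertex is then at most $\varepsilon/8$, and the same argument applies. ■

## 4. LOWER BOUNDS

### 4.1. Hard Set Systems

We use three published results. A *label cover* instance is a bipartite multigraph in which each edge $e=(a,v)$ has a map $\phi_e$ from the labels of $a$ to those of $v$. Its value is the largest fraction of edges whose maps are respected by one labeling. Its size includes its label sets.

**(F1)** [4] For every constant $c$, it is NP-hard to distinguish label cover instances of size $m$ and value one from those of value at most $(\ln m)^{-c}$.

**(F2)** [4, 19] For every $\zeta>0$, a polynomial reduction maps a Boolean formula to an integer $K$ and a set cover instance with the following properties. The total size $\bar n$ of the instance is at least the length of the formula. If the formula is satisfiable, $K$ sets form a cover. Otherwise every cover has at least $(1-\zeta)K\ln\bar n$ sets.

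**(F3)** [17] For finite sets $F,\Sigma$ and $\eta>0$, one can construct a multiset $\Psi\subseteq F^\Sigma$ in time $\operatorname{poly}(|F|,|\Sigma|)\,2^{O(\log^{3/2}(1/\eta))}$ such that every product set has the same density in $\Psi$ as in $F^\Sigma$, up to an additive error $\eta$.

Fix an instance from (F1) with $c=7$ and no isolated vertices. We call the two cases *yes* and *no*, assume that $m$ is large, and put $\eta=(\ln m)^{-2}$. In the no case the value is at most $\eta^3/4$. The next statement is a weighted form of Feige's construction [5].

**Proposition 6.** *One can construct in polynomial time a finite probability space $U$ and a family $\mathcal S$ of subsets with positive weights $w(S)$ such that:*

*(i) in the yes case, a subfamily of weight one covers $U$;*

*(ii) in the no case, every subfamily of weight $t$ leaves measure at least $e^{-t}-\eta$ uncovered.*

**Proof.** Let $F$ be the edge set, $F_v$ the set of edges at a vertex $v$, and $\Sigma$ the set of right labels. For each right vertex $v$, take $\Psi_v\subseteq F_v^\Sigma$ from (F3) with error $\eta/2$. An element of $U$ is a pair $(v,\psi)$, where $v$ has probability $|F_v|/|F|$ and $\psi$ is uniform in $\Psi_v$. For a left vertex $a$ and a label $x$, define

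$$S_{a,x}=\{(v,\psi):\ \psi(\phi_e(x))=e\text{ for some edge }e=(a,v)\},\qquad w(S_{a,x})=|F_a|/|F|.$$

In the yes case, take the sets of a perfect labeling. They have total weight one. If $v$ has label $\sigma$, then $(v,\psi)$ lies in the set chosen at the left end of the edge $\psi(\sigma)$.

For (ii) we may assume $t\le1/\eta$, since otherwise $e^{-t}\le\eta$. A subfamily gives a list $I_a$ of labels at each left vertex, and $\mathbb E|I_a|=t$ for a uniform edge $(a,v)$. Let $J_{v,\sigma}$ be the set of edges $e=(a,v)$ with $\sigma\in\phi_e(I_a)$, and put

$$p_{v,\sigma}=\frac{|J_{v,\sigma}|}{|F_v|},\qquad t_v=\sum_\sigma p_{v,\sigma},\qquad\bar p_v=\max_\sigma p_{v,\sigma}.$$

Then $\mathbb E[t_v]\le t$. The element $(v,\psi)$ is uncovered exactly when $\psi(\sigma)\notin J_{v,\sigma}$ for every $\sigma$. This condition defines a product set of density $\xi_v=\prod_\sigma(1-p_{v,\sigma})$.

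If $\bar p_v<1$, then $1-p\ge e^{-p/(1-p)}$ and the weighted arithmetic-geometric mean inequality give

$$e^{-t_v}\le\xi_v^{\,1-\bar p_v}\le\xi_v+\bar p_v.$$

The resulting bound is trivial if $\bar p_v=1$. By (F3) and Jensen's inequality, the uncovered measure is at least $e^{-t}-\mathbb E[\bar p_v]-\eta/2$.

Give $v$ a label $\sigma_v$ attaining $\bar p_v$, and give $a$ a uniform label from $I_a$ if this list is nonempty. Let $\chi_e$ indicate that $e\in J_{v,\sigma_v}$. An edge with $\chi_e=1$ is respected with probability at least $1/|I_a|$. Hence $\mathbb E[\chi_e/|I_a|]\le\eta^3/4$, where $0/0=0$. By the Cauchy-Schwarz inequality,

$$\mathbb E[\bar p_v]=\mathbb E[\chi_e]\le\sqrt{t\eta^3/4}\le\eta/2.\qquad■$$

### 4.2. Blocks

A *block* is a rooted tree with edge costs and with all leaves at the same depth, together with a finite probability space $\Omega$ and a subset $\Omega(x)$ for each leaf $x$. An edge set *pays for* $\omega\in\Omega$ if it contains the entire root path of a leaf $x$ with $\omega\in\Omega(x)$. The block is *complete* if some edge set of cost at most one pays for all of $\Omega$. It has *rate* $\gamma$ if every edge set of cost $t$ pays for measure at most $\gamma t$. A weighted set system defines a block of depth one, its *star*, with one edge for each set.

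Given a block $Q$, define $\mathcal S\otimes Q$ on $U\times\Omega$ as follows. For each $S\in\mathcal S$, take a copy of $Q$ with costs multiplied by $w(S)$, and give its leaf $x$ the set $S\times\Omega(x)$. Then identify the roots of all copies. The same definition applies to any weighted set system.

Consider an edge set of cost $t$ in $\mathcal S\otimes Q$. Let $\mathcal R_\omega$ consist of the sets $S$ in whose copy it pays for $\omega$. It pays for $(u,\omega)$ exactly when $\mathcal R_\omega$ covers $u$. If $Q$ has rate $\gamma$, summing over the copies gives

$$\mathbb E_\omega[w(\mathcal R_\omega)]\le\gamma t.\tag{9}$$

In the no case, Proposition 6 and Jensen's inequality show that the unpaid measure is at least

$$e^{-\gamma t}-\eta.\tag{10}$$

Recursive composition of covering instances goes back to Halperin and Krauthgamer [11]. The balancing of costs in the next proof is in the spirit of Guha and Khuller [9].

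**Proposition 7.** *For fixed $i\ge1$ and $\zeta>0$, and large $m$, one can construct in polynomial time a block $Q_i$ of depth $i$ that is complete in the yes case and has rate $\alpha_i+\zeta$ in the no case.*

**Proof.** Let $Q_1$ be an edge of cost one whose leaf covers a one-point space. Suppose that $Q_i$ has rate $\gamma$ in the no case, where $\gamma$ is a constant as close to $\alpha_i$ as we wish. For a constant $\sigma\in(0,1)$, form $Q_{i+1}$ by multiplying the costs of $\mathcal S\otimes Q_i$ by $\sigma$ and placing a new edge of cost $1-\sigma$ above its root. This block is complete in the yes case.

In the no case, an edge set that pays for anything contains the new edge, and thus costs $1-\sigma+\sigma t$ for some $t\ge0$. Put $g=1-e^{-\gamma}$ and $\sigma^*=\gamma e^{-\gamma}/g\in(0,1)$. By (10) and the tangent bound at $t=1$, the set pays for measure at most

$$1-e^{-\gamma t}+\eta\le g\,(1-\sigma^*+\sigma^*t)+\eta.$$

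Hence $Q_{i+1}$ has rate

$$g\max\Big\{\frac{1-\sigma^*}{1-\sigma},\frac{\sigma^*}{\sigma}\Big\}+\frac{\eta}{1-\sigma}.$$

This is at most $\alpha_{i+1}+\zeta$ when $\gamma$ is close to $\alpha_i$, the rational $\sigma$ is close to $\sigma^*$, and $m$ is large. ■

### 4.3. Nested Instance

Let $B_1$ be a block of depth $L$ and let $B_2,\dots,B_j$ be stars. Denote their spaces by $\Omega_1,\dots,\Omega_j$, and assume that all points have positive probability. Put $d_i=L+i-1$, so that $d_j\le h-1$. Fix a small rational $\zeta>0$, and let $\kappa_1=1$ and $\kappa_i=\zeta$ for $i\ge2$.

A *sequence* is a tuple $\pi=(\omega_1,\dots,\omega_i)\in\Omega_1\times\dots\times\Omega_i$ with $0\le i\le j$. Let $\mu(\pi)$ be its product measure. Define rooted trees $Y_\pi$ recursively.

- If $\pi$ has length $j$, then $Y_\pi$ is a path of $h-d_j$ edges of cost zero, whose far end is labeled $\pi$.
- If $\pi$ has length $i-1<j$, start with a copy of $B_i$ whose costs are multiplied by $\kappa_i\mu(\pi)$. For each leaf $x$ and each $\omega\in\Omega_i(x)$, add a new copy of $Y_{\pi\omega}$ rooted at $x$.

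Obtain $G$ from $Y_\emptyset$ by identifying ends with equal labels. The resulting vertices are the *terminals*, and a label that does not occur is represented by an isolated terminal. Terminal $\pi$ has revenue $\mu(\pi)$, and all other revenues are zero. The budget is $b=1+(j-1)\zeta$. Since $j$ is fixed, the construction is polynomial. In $Y_\emptyset$, the leaves of copies of $B_i$ have depth $d_i$, and the labeled ends have depth $h$.

If all blocks are complete, then OPT $=1$. Indeed, proceed by increasing length. For each sequence $\pi$ of length less than $j$, choose one copy of $Y_\pi$ whose root has been reached, and buy in its top block root paths of unscaled cost at most one that pay for everything. Stage $i$ costs at most $\kappa_i$. Finally, add one free path to each terminal.

Now let $T$ be any tree of $G$ containing the root. For $\pi$ of length $i-1$, let $T_\pi$ be the set of edges of $B_i$ that $T$ uses in the top block of at least one copy of $Y_\pi$. Let $t_\pi$ be its unscaled cost. Then

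$$c(T)\ge\sum_{i=1}^j\kappa_i\sum_{|\pi|=i-1}\mu(\pi)\,t_\pi.\tag{11}$$

Call the empty sequence *neglected*, and call $\pi\omega$ neglected if $\pi$ is neglected and $T_\pi$ does not pay for $\omega$.

**Proposition 8.** *If $T$ has depth at most $h'$, it contains no neglected terminal.*

**Proof.** Let $D(\pi)$ be the least depth in $T$ of a terminal whose label begins with $\pi$, or $\infty$ if there is none. Clearly $D(\emptyset)\ge h$. We claim that if $|\pi|=i-1$ and $T_\pi$ does not pay for $\omega$, then

$$D(\pi\omega)\ge D(\pi)+2(h-d_i).\tag{12}$$

Assume that $D(\pi\omega)$ is finite and is attained by $s$. Let $s'$ be the last terminal before $s$ on its root path in $T$, or the root if there is none. The segment from $s'$ to $s$ has no terminal in its interior, so it corresponds to a path in $Y_\emptyset$. This path ends in a copy of $Y_{\pi\omega}$, which is rooted at a leaf $x$ of the top block of a copy $Y'$ of $Y_\pi$.

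If the path started outside $Y'$, or at the root of $Y'$, it would contain the whole path from that root to $x$. Then $T_\pi$ would pay for $\omega$. It therefore starts at a labeled end of $Y'$, so the label of $s'$ begins with $\pi$. By the choice of $s$, this label does not begin with $\pi\omega$. The path must consequently pass through $x$. Both of its ends are $h-d_i$ levels deeper than $x$, so it has at least $2(h-d_i)$ edges. This proves (12).

A neglected terminal thus has depth at least $h+2\sum_{i=1}^j(h-d_i)$, which exceeds $h'$ by (1). ■

### 4.4. Proofs of the Lower Bounds

Put $\gamma=\alpha_L+\zeta$ and $a=1-\varepsilon/2$. Choose $\zeta$ so small that

$$(1-\varepsilon)\,b\,\gamma/\alpha_L\ \le\ a\ <\ \frac{1-\zeta}{1+\zeta}.\tag{13}$$

The *standard* choice of blocks takes $B_1=\mathcal S\otimes Q_L$ and lets $B_i$ be the star of $\mathcal S$ for $i\ge2$. We set $\lambda_0=1/\delta$ for Theorem 2 and $\lambda_0=n$ for Theorem 1, and again write $\lambda_i=\ln\lambda_{i-1}$.

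All blocks used below are complete in the yes case, so OPT $=1$ in that case. It remains to consider, in the no case, a tree $T$ of depth at most $h'$ and cost at most

$$\beta=(1-\varepsilon)\,b\,\lambda_j/\alpha_L.$$

By (13), $\gamma\beta\le a\lambda_j$. Let $\nu_i$ be the measure of the neglected sequences of length $i$.

**Proposition 9.** *Consider the no case with $\lambda_0$ sufficiently large, and let $1\le i\le j$. If $B_1,\dots,B_i$ are standard and $\eta\le1/(2\lambda_{j-i})$, then $\nu_i\ge\frac12\lambda_{j-i}^{-a}$.*

**Proof.** For $i=1$, inequality (10) gives $\nu_1\ge\lambda_{j-1}^{-a}-\eta$, which suffices.

Let $i\ge2$. By (11), the average of $t_\pi$ over the neglected sequences of length $i-1$ is at most $\beta/(\zeta\nu_{i-1})$. Proposition 6 and Jensen's inequality give

$$\nu_i\ge\nu_{i-1}\left(\exp\Big(-\frac{\beta}{\zeta\nu_{i-1}}\Big)-\eta\right).$$

Write $x=\lambda_{j-i}$. By induction $\nu_{i-1}\ge\frac12(\ln x)^{-a}$, and we have $\beta=O(\ln\ln x)$. Since $a<1$, it follows that $\beta/(\zeta\nu_{i-1})=o(\ln x)$. For large $x$,

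$$\nu_i\ge\tfrac12(\ln x)^{-a}\Big(x^{-a/2}-\frac1{2x}\Big)\ge\tfrac12x^{-a}.\qquad■$$

**Proof of Theorem 2(b).** Use the standard blocks. Since $\delta$ is fixed, $\eta\le\delta/2$ for large $m$. Proposition 9 gives $\nu_j\ge\delta^a/2$, which exceeds $\delta$ when $\delta$ is small. By Proposition 8, $T$ has revenue less than $1-\delta$. An algorithm for the stated task would therefore distinguish the two cases. ■

**Proof of Theorem 1(c).** Express the statement that the label cover instance has value one by a formula. Pad this formula to length at least $m^C$, for a large constant $C$, and apply (F2). Give every set weight $1/K$ and use the uniform measure on the elements. The resulting system $\mathcal C$ has a cover of weight at most one in the yes case. In the no case, every cover has weight at least $(1-\zeta)\ln\bar n$. Suppose that in the no case $T$ has revenue one, so that it contains every terminal.

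If $j\ge2$, let $B_1,\dots,B_{j-1}$ be standard and let $B_j$ be the star of $\mathcal C$. Both $\ln n$ and $\ln\bar n$ are $\Theta(\ln m)$. Thus $\eta\le1/(2\ln n)$ for large $m$, and Proposition 9 gives $\nu_{j-1}\ge\frac12(\ln n)^{-a}$. By Proposition 8, $T_\pi$ is a cover for every neglected $\pi$ of length $j-1$. Hence (11) yields

$$c(T)\ge\zeta\,\nu_{j-1}(1-\zeta)\ln\bar n=\Omega\big((\ln n)^{\varepsilon/2}\big).$$

This contradicts $\beta=O(\ln\ln n)$.

If $j=1$, take $B_1=\mathcal C\otimes Q_L$. Then $n\le\bar n\,m^{O(1)}$, with an exponent independent of $C$. Thus $n\le\bar n^{1+\zeta}$ for large $C$. By Proposition 8, $T_\emptyset$ pays for every point, so every $\mathcal R_\omega$ is a cover. Inequalities (9) and (13) give

$$\gamma\,c(T)\ge(1-\zeta)\ln\bar n>a\ln n\ge\gamma\beta,$$

again a contradiction. ■

**Proof of Corollary 3.** For the upper bounds, scale the costs to integers, give the terminals revenue one and the other vertices revenue zero, and apply Theorem 1 within a binary search on $b$. A returned tree that misses a terminal certifies that $b$ is below the optimal cost. The search therefore yields a tree containing all terminals, obtained with a value of $b$ that does not exceed the optimal cost.

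For the lower bound, use the instances of Theorem 1(c). In the yes case a tree of depth $h$ spans the terminals at cost at most $b$. In the no case no tree of depth $h'$ spans them at cost at most $(1-\varepsilon)\Lambda(n)b$. ■

## 5. CONCLUSIONS

For every fixed hop limit $h\ge2$, and unless NP has randomized polynomial-time algorithms, $h^2$ is exactly the depth at which the optimal revenue of the STPRBH becomes efficiently attainable with a bounded multiple of the budget. Below this depth, the required multiple is asymptotically $\ln^{(j)}n/\alpha_L$. A single linear program, PF, supports the best guarantee throughout this range.

These are worst-case asymptotic results. The running time has exponent $O(h)$, and we make no claim about performance on benchmark instances. We have not determined the best constant for $h'\ge h^2$. Our lower bounds also rely on vertices that need not be spanned, so they do not settle the corresponding trade-off for spanning trees.
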